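\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{\Large\bf The pair correlation of a plasma in a disk with half-strength image charges,
for $0<\beta<4$, as an SLE avoidance probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a single row and column truncation of the circular orthogonal ensemble form a
two-dimensional one-component plasma at inverse temperature $\beta=2$. It occupies a disk, has no
background charge, and its wall produces image charges of strength $-\frac12$. For this plasma we compute
the large $N$ limit of the two-particle correlation inside the disk, at every $0<\beta<4$. The normalised
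correlation is the probability that a Brownian excursion avoids an independent Schramm--Loewner evolution
${\rm SLE}_\beta(\beta-2)$. It is therefore an increasing function of the hyperbolic distance $d$. We obtain
its leading forms for small and large $d$, with exact amplitudes. There is a transition at $\beta=8/3$: the
truncated correlation decays as $e^{-2d}$ below this value, as $d\,e^{-2d}$ at it, and as
$e^{-(8/\beta-1)d}$ above it.
\end{abstract}

\section{Introduction}

The complex Ginibre ensemble realises the two-dimensional one-component plasma at inverse temperature
$\beta=2$. Its correlations are determinants, and in the bulk $\rho_{(2)}/\rho^2=1-e^{-\pi\rho r^2}$
\cite{Gi65,Ja81}. For general $\beta$ no such evaluation is known. There are qualitative theorems, such as
the existence of a fluid phase \cite{BL26}, and there are sum rules predicted for that phase. An example is
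the sixth moment rule \cite{KMST00}
\begin{equation}\label{sixth}
\rho^2\int_{\mathbb R^2} r^6\rho_{(2)}^T(\vec r,\vec 0)\,d\vec r
=-\frac{18}{(\pi\beta)^3}(\beta-6)\Big(\beta-\frac83\Big).
\end{equation}
Our aim is to evaluate the entire pair correlation of a two-dimensional one-component plasma, for a continuum
of temperatures.

The plasma in question is suggested by Forrester's study \cite{Fo16} of random matrix analogies. Section 5 of
that work concerns the eigenvalue probability density function (PDF) of Killip and Kozhan \cite{KK17} for a
single row and column truncation of the circular ensemble of Dyson index $\beta'$. This is proportional to
\begin{equation}\label{KK}
\prod_{j,k=1}^N(1-z_j\bar z_k)^{\beta'/2-1}\prod_{1\le j<k\le N}|z_k-z_j|^2,\qquad z_j\in\D=\{|z|<1\}.
\end{equation}
There the symplectic case is identified as a plasma with Neumann boundary conditions and no background. We
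start instead from the orthogonal case. If the dielectric constant outside the disk is $\epsilon$ times that
inside, the pair potential is $-\log|z-z'|-\frac{1-\epsilon}{1+\epsilon}\log|1-z\bar z'|$. Take $\epsilon=3$,
so that the images have strength $-\frac12$. With the self energies included, the Boltzmann factor is
\begin{equation}\label{W}
W=\prod_{j,k=1}^N(1-z_j\bar z_k)^{-\beta/4}\prod_{1\le j<k\le N}|z_k-z_j|^\beta,\qquad z_j\in\D .
\end{equation}
At $\beta=2$ this is (\ref{KK}) with $\beta'=1$. For $\beta>0$ it is integrable precisely when $\beta<4$. A
uniform neutralising charge on the wall only changes $W$ by a constant, so (\ref{W}) is a counterion system
in the sense of \cite{ST11}. We denote its correlation functions by $\rho^N_{(k)}$.

The answer involves the process ${\rm SLE}_\beta(\beta-2)$ from $0$ to $\infty$ in the upper half plane, with
force point at $0^-$ \cite{LSW03}. This is the Loewner chain
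\begin{equation}\label{SLE}
\partial_sf_s(z)=\frac2{f_s(z)-U_s},\qquad dU_s=\sqrt\beta\,d{\sf B}_s+\frac{(\beta-2)\,ds}{U_s-U_s^-},
\qquad dU_s^-=\frac{2\,ds}{U^-_s-U_s},
\end{equation}
where $f_0(z)=z$, $U_0=U_0^-=0$ and ${\sf B}$ is a standard Brownian motion. Thus $(U_s-U_s^-)/\sqrt\beta$ is
a three-dimensional Bessel process. For $\beta\le4$ the chain is generated by a simple curve which does not
meet $(0,\infty)$ \cite{MS16}. For $0<t<1$, let $G_\beta(t)$ be the probability that an independent Brownian
excursion from $t$ to $1$ in the upper half plane avoids this curve. Put $G_\beta(0)=0$.

\begin{theorem}\label{T1}
Let $0<\beta<4$. For the plasma (\ref{W}), locally uniformly for $u,v\in\D$,
\begin{align}
\lim_{N\to\infty}\rho^N_{(1)}(u)&=\rho(u):=\frac{4-\beta}{\pi\beta}\,\frac1{(1-|u|^2)^2},\label{one}\\
\lim_{N\to\infty}\rho^N_{(2)}(u,v)&=\rho(u)\rho(v)\,G_\beta(t),\qquad
t=t(u,v):=\Big|\frac{u-v}{1-u\bar v}\Big|^2 .\label{two}
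\end{align}
\end{theorem}

Here $t=\tanh^2(d/2)$, where $d$ is the distance between $u$ and $v$ on the pseudosphere of curvature $-1$.
An equivalent formula for $G_\beta$, in terms of a one-dimensional diffusion, is (\ref{FK}) below.

\begin{theorem}\label{T2}
Let $0<\beta<4$, and set $g=\beta/4$, $\sigma=4/\beta-1$, $\gamma=8/\beta-1$. The function $G_\beta$
increases from $0$ to $1$. As $t\to0$,
\begin{equation}\label{small}
G_\beta(t)\sim\frac{(1+g)(1+2g)\Gamma(1+g)^2}{\Gamma(2-g)\Gamma(1+3g)}\;t^{\beta/2}.
\end{equation}
As $\eta=1-t\to0$,
\begin{equation}\label{large}
1-G_\beta(t)\sim
\begin{cases}
\dfrac{4\beta}{3(\beta-6)(\beta-8/3)}\;\eta^2,&0<\beta<8/3,\\[3mm]
\dfrac65\,\eta^2\log(1/\eta),&\beta=8/3,\\[3mm]
-\dfrac{\Gamma(-\gamma)\,\Gamma(\sigma+1)^2\,\Gamma(\gamma+2)^2}
{\Gamma(-\sigma)\,\Gamma(\gamma)\,\Gamma(3\sigma+2)}\;\eta^{\gamma},&8/3<\beta<4.
\end{cases}
\end{equation}
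\end{theorem}

The closest earlier result is for $\beta=2$. Li, Liu and Najnudel \cite{LLN26}, extending \cite{Kr09}, proved
that (\ref{KK}) converges to the determinantal process of Peres and Vir\'ag \cite{PV05}. Its normalised pair
correlation is $1-(1-t)^2$. By Kozdron's continuum form of Fomin's identity \cite{Ko07}, this is also the
probability that an excursion avoids ${\rm SLE}_2$. Theorem \ref{T1} shows that the equality persists at every
$0<\beta<4$. At $\beta=8/3$ the curve is the right boundary of a Brownian excursion \cite[\S8]{LSW03}, so the
pair correlation is the probability that two independent excursions do not meet.

The polynomial in the first line of (\ref{large}) is the one in (\ref{sixth}). That amplitude equals $-2/c$,
where $c=(3\beta-8)(6-\beta)/2\beta$ is the central charge of ${\rm SLE}_\beta$. In the planar plasma, the
change of sign in (\ref{sixth}) at $\beta=8/3$ would force $\rho^T_{(2)}$ to take positive values. In the
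present plasma $\rho_{(2)}^T$ stays negative, and its rate of decay changes instead.

Several ingredients of the proof have known origins. In the variables $z_j$ and $1/\bar z_j$, (\ref{W}) is an
integrand of $\mathfrak{sl}_3$ Selberg type \cite{TV03}, taken over a different cycle. Our integration by
parts identities are the corresponding forms of the Virasoro and $W_3$ constraints of \cite{AMOS95}; for the
Virasoro constraints of the planar plasma see \cite{ZW06}. The moments (\ref{Phi}) below have the form of the
one-point function of Liouville theory on the pseudosphere \cite{ZZ01}. The differential equation we derive is
of Belavin--Polyakov--Zamolodchikov type \cite{BPZ84}, and the link between such equations and SLE martingales
is due to Bauer and Bernard \cite{BB02}.

Section \ref{S2} is preparatory, and gives identities and moment bounds for finite $N$. The Jack polynomial
averages used there allow for a charge of non-integer strength at one point only, whereas the pair correlation
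needs two. This is overcome in Section \ref{S3}, where we insert the Blaschke product of the particles at a
third point and derive a parabolic equation in the limit. That equation is solved in Section \ref{S4}, and the
large distance decay is found in Section \ref{S5}.

\section{Exact results for finite $N$}\label{S2}

We keep the notation $g,\sigma,\gamma$ of Theorem \ref{T2}, so $0<g<1$ and $g\sigma=1-g$. Put
$$
a=g(N-2)+2,\qquad a_0=g(N-1)+1,\qquad p_m=\sum_{j}z_j^m\ \ (m\in\mathbb Z),\qquad e_N=z_1\cdots z_N .
$$
Write $W=K\Omega$ for the two products in (\ref{W}), $Z_N$ for the integral of $W$, and
$\langle\cdot\rangle$ for averages. Since $|z-z'|\le|1-z\bar z'|$ in $\D$,
\begin{equation}\label{Wb}
W\le C_N\prod_j(1-|z_j|^2)^{-g}.
\end{equation}
With $\partial_j=\partial/\partial z_j$ the Wirtinger derivative, define the operators
$$
D_m=\sum_j\partial_jz_j^{2-m}\partial_j+2g\sum_{j\ne k}\frac{z_j^{2-m}}{z_j-z_k}\,\partial_j\qquad(m=0,1,2).
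$$

\subsection{Jack polynomials}

We require the following standard facts; see \cite[Ch.~VI.10]{Ma95} and \cite[Chs.~12, 13]{Fo10}. Let
$P_\kappa$ be the monic symmetric Jack polynomial with parameter $1/g$. A box $(i,j)$ of the partition $\kappa$
has content $c=j-1-g(i-1)$. With products taken over the boxes of $\kappa$, put
$$
[s]_\kappa=\prod(s+c),\qquad d_\kappa=\prod({\rm arm}+g\,{\rm leg}+g),\qquad
d'_\kappa=\prod({\rm arm}+g\,{\rm leg}+1).
$$
Then $P_\kappa$ is an eigenfunction of $D_0$, with eigenvalue $2\sum(a_0+c)$. The Pieri rule is
$p_1P_\mu=\sum\pi_{\kappa/\mu}P_\kappa$, where $\pi_{\kappa/\mu}>0$ and $\kappa$ runs over the partitions with
at most $N$ rows obtained by adding a box to $\mu$. Also
\begin{gather}
K=\sum_\kappa\frac{d_\kappa}{d'_\kappa}P_\kappa(z)P_\kappa(\bar z),\qquad
\prod_j(1-uz_j)^{-s}=\sum_\kappa\frac{[s]_\kappa}{d'_\kappa}u^{|\kappa|}P_\kappa(z),\label{J1}\\
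\sum_{{\rm all}\ \kappa}\frac{[s]_\kappa[s']_\kappa}{d_\kappa d'_\kappa}\,t^{|\kappa|}=(1-t)^{-ss'/g}.\label{J2}
\end{gather}
If $\nu$ fits in the rectangle $(k^N)$, then $e_N^kP_\nu(1/z)$ is the Jack polynomial of the complementary
partition. Finally, on the torus $|z_j|=1$ the weight $\prod_{j<k}|z_k-z_j|^{2g}$ has mean
$\Gamma(1+gN)/\Gamma(1+g)^N$. With respect to the normalised weight the $P_\kappa$ are orthogonal, with squared
norms
\begin{equation}\label{J3}
n_\kappa=\frac{d'_\kappa}{d_\kappa}\frac{[gN]_\kappa}{[a_0]_\kappa}.
\end{equation}

\subsection{Two integration by parts identities}

For $m\ge1$ let $L_m=\sum_j(z_j^{1-m}\partial_j-\bar z_j^{1+m}\bar\partial_j)$ and
$$
A_m=-gN\bar p_m-(1-g)\big((m-1)p_{-m}+(m+1)\bar p_m\big)
-g\sum_{i=1}^{m-1}\big(p_{-i}p_{i-m}+\bar p_i\bar p_{m-i}-p_{i-m}\bar p_i\big).
$$
In particular $A_1=-a\bar p_1$. In both proofs below we use a smooth cutoff $\prod_j\chi(|z_j|^2)$, where
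$\chi=1$ on $[0,1-2\delta]$, $\chi=0$ on $[1-\delta,1]$ and $|\chi'|\le2/\delta$.

\begin{lemma}\label{L1}
If $\cO$ and each $z_j^{1-m}\cO$ are $C^1$ on $\overline\D{}^N$, then $\langle(L_m+A_m)\cO\rangle=0$.
\end{lemma}

\begin{proof}
Each factor of $W$ contributes a finite geometric series to $L_m\log W$. Summing these gives
$$
W(L_m+A_m)\cO=\sum_j\Big(\partial_j(z_j^{1-m}\cO W)-\bar\partial_j(\bar z_j^{1+m}\cO W)\Big),
$$
and shows that this is $W$ times a bounded function. Integrate by parts against the cutoff. The $j$-th term
gives a bounded multiple of $\chi'(|z_j|^2)(1-|z_j|^{2m})W$. This is $O(W)$ and is supported in a shrinking
shell, so its integral tends to zero with $\delta$.
\end{proof}

Let $\mathcal P$ be the span of the products $F_1\bar F_2$, with $F_1,F_2$ symmetric and holomorphic near
$\overline\D{}^N$. The next identity is the reason for choosing images of strength $-\frac12$.

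\begin{lemma}\label{L2}
For $\cO\in\mathcal P$ we have $\langle(D_0-\bar D_0)\cO\rangle=0$.
\end{lemma}

\begin{proof}
Fix $N$ and $\cO=F_1\bar F_2$. By (\ref{Wb}) and H\"older's inequality, $\int W(D_0-\bar D_0)\cO$ is analytic
in $g$ in some strip $-g_0<{\rm Re}\,g<1$. So it suffices to treat small negative $g$. For such $g$, both
$\Omega$ and its gradient are integrable.

Put $\vartheta_j=z_j\partial_j$, so that $D_0=\Omega^{-1}\sum_j\partial_jz_j\Omega\vartheta_j$. By (\ref{J1}),
$D_0K=\bar D_0K$. After division by $K$ this is polynomial in $g$, so it holds for all $g$. Hence
$$
W(D_0-\bar D_0)\cO=\sum_j\Big(\partial_j\big[z_j\Omega(K\vartheta_j\cO-\cO\vartheta_jK)\big]
-\bar\partial_j\big[\bar z_j\Omega(K\bar\vartheta_j\cO-\cO\bar\vartheta_jK)\big]\Big).
$$
On integrating by parts against the cutoff, the $j$-th term gives a bounded multiple of
$$
\chi'(|z_j|^2)\,W\big((\vartheta_j-\bar\vartheta_j)\cO-\cO\,(\vartheta_j-\bar\vartheta_j)\log K\big).
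$$
The operator $\vartheta_j-\bar\vartheta_j$ annihilates $1-|z_j|^2$, so the bracket is
$O(1+\sum_{k\ne j}|z_j-z_k|^{-1})$. Also $K=O(\delta^{|g|})$ on the support of $\chi'(|z_j|^2)$. For small
$|g|$ the integral over the other variables is thus $O(\delta^{|g|-1})$, uniformly in $z_j$. The whole
integral is $O(\delta^{|g|})$, and tends to zero.
\end{proof}

\subsection{Averages and moment bounds}

\begin{proposition}\label{P1}
We have $\langle P_\kappa\bar P_\nu\rangle=\delta_{\kappa\nu}\,n_\kappa[a_0]_\kappa/[a]_\kappa$.
\end{proposition}

\begin{proof}
Let $T=\sum\partial_j$ and $T'=\sum z_j^2\partial_j$. Lemma \ref{L1} with $m=1$ says that the adjoint of $T$
is $T'+ap_1$. The same integration by parts on the torus gives the adjoint $T'+a_0p_1$. Write
$c_{\kappa/\mu}$ for the content of the added box. From $[D_0,p_1]=2(T'+a_0p_1)$, the Pieri rule and the torus
adjoint we obtain
$$
(T'+sp_1)P_\mu=\sum_\kappa(s+c_{\kappa/\mu})\pi_{\kappa/\mu}P_\kappa,\qquad
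TP_\nu=\sum_\mu(a_0+c_{\nu/\mu})\pi_{\nu/\mu}\frac{n_\nu}{n_\mu}P_\mu ,
$$
where $\pi_{\nu/\mu}=0$ unless $\nu$ is $\mu$ with a box added.

Different degrees are orthogonal by rotation invariance. Assume the result in degree $|\mu|$, and let
$|\nu|=|\mu|+1$. Then
$$
\sum_\kappa(a+c_{\kappa/\mu})\pi_{\kappa/\mu}\langle P_\nu\bar P_\kappa\rangle
=(a_0+c_{\nu/\mu})\pi_{\nu/\mu}\,n_\nu\frac{[a_0]_\mu}{[a]_\mu}.
$$
The $\kappa$ in the sum have positive coefficients and distinct eigenvalues under $D_0$. By Lemma \ref{L2},
only a $\kappa$ with the same eigenvalue as $\nu$ can contribute. If $\pi_{\nu/\mu}=0$, all terms therefore
vanish. Otherwise only $\kappa=\nu$ contributes, and it has the stated value. Every nonempty $\kappa$ arises
from some $\mu$, so the induction is complete.
\end{proof}

Introduce the analytic functions
$$
Q_N(u)=\prod_j(1-\bar z_ju)=\exp\Big(-\sum_{m\ge1}\frac{\bar p_mu^m}m\Big),\qquad
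B_N(u)=\prod_j\frac{z_j-u}{1-\bar z_ju},\qquad \xi_N=N^{\sigma/2}B_N .
$$

\begin{proposition}\label{P2}
For $p>-1$,
\begin{equation}\label{Phi}
\lim_{N\to\infty}\langle|\xi_N(0)|^{2p}\rangle=\Phi(p):=g^p\,
\frac{\Gamma((p+1)/g)\,\Gamma(2-g)}{\Gamma(1/g)\,\Gamma(p+2-g)} .
\end{equation}
Furthermore
\begin{equation}\label{Zr}
\frac{NZ_{N-1}}{Z_N}\sim\frac{\sigma}{\pi\Phi(2g)}\,N^{2g\sigma}.
\end{equation}
For each $r<1$, every moment of $\sup_{|u|\le r}(|\xi_N|+|Q_N|+|Q_N|^{-1})$ is bounded uniformly in $N$.
\end{proposition}

\begin{proof}
Taking $\kappa=(k^N)$ in Proposition \ref{P1} gives
$\langle|e_N|^{2k}\rangle=\prod_{j=0}^{N-1}(gj+1)_k/(gj+2-g)_k$. So the bounded variable $|e_N|^2$ is
distributed as a product of independent ${\rm Beta}(gj+1,1-g)$ variables. Its $p$-th moment is proportional to
$$
\prod_{j=0}^{N-1}\frac{\Gamma(gj+p+1)}{\Gamma(gj+p+2-g)}
=\frac{\Gamma(a_0+p)\,\Gamma((p+1)/g)}{g^{N-1}\,\Gamma(p+2-g)\,\Gamma(N-1+(p+1)/g)},
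$$
and (\ref{Phi}) follows.

As $k\to\infty$, the factor $|e_N|^{2k}$ drives all particles to the unit circle. By (\ref{Wb}) and dominated
convergence,
$$
Z_N\langle|e_N|^{2k}\rangle\sim\big(\pi\Gamma(1-g)k^{g-1}\big)^N\frac{\Gamma(1+gN)}{\Gamma(1+g)^N}.
$$
This determines $Z_N$, and gives $NZ_{N-1}/Z_N=\Gamma(g)\Gamma(a)/(\pi\Gamma(1-g)\Gamma(gN))$, whence
(\ref{Zr}).

Since $gN<a$, Proposition \ref{P1} and (\ref{J1})--(\ref{J3}) give
$\langle|Q_N(u)|^{-2s}\rangle\le(1-|u|^2)^{-s^2/g}$ for real $s$. For a positive integer $k$, expand
$\prod_j(z_j-u)^k=e_N^k\prod_j(1-u/z_j)^k$ in the same way. A box of $\nu$ with content $c$ removes from
$(k^N)$ a box with content $k-a_0-c$. Therefore
$$
\frac{\langle\prod_j|z_j-u|^{2k}\rangle}{\langle|e_N|^{2k}\rangle}
=\sum_{\nu\subset(k^N)}\frac{[-k]_\nu[g-k-1]_\nu}{d_\nu d'_\nu}\frac{[gN]_\nu}{[a_0]_\nu}|u|^{2|\nu|}
\le(1-|u|^2)^{-k(k+1-g)/g}.
$$
Here we used $gN<a_0$, and that the terms of (\ref{J2}) are non-negative for these parameters. The
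Cauchy--Schwarz inequality now bounds the moments of $\xi_N(u)$, locally uniformly in $u$. Cauchy's formula
extends all these bounds to the suprema.
\end{proof}

Thus $(\xi_N,Q_N)$ is tight for locally uniform convergence. We fix any subsequence along which it converges in
law, call the limit $(\xi,Q)$, and write $\E$ for its averages. Averages of continuous functionals with
polynomial growth in the above suprema converge along the subsequence. By (\ref{Phi}), $\xi(0)\neq0$ almost
surely and $\E|\xi(0)|^{2p}=\Phi(p)$ for $p>-1$. We will show that the limiting pair correlation does not
depend on the subsequence.

\section{Ward identities in the large $N$ limit}\label{S3}

\subsection{Decoupling of the image field}

\begin{lemma}\label{L3}
Write $Q(u)=\exp(-\sum\bar p_mu^m/m)$. The $p_m$ are independent centred complex Gaussians with
$\E|p_m|^2=m/g$, and they are independent of $\xi$.
\end{lemma}

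\begin{proof}
Near the origin, $\xi_N(u)=\xi_N(0)\exp(-\sum\lambda_iu^i/i)$ with $\lambda_i=p_{-i}-\bar p_i$. Apply Lemma
\ref{L1} with $m\le n$ to $\cO=f(\xi_N(0),\lambda_1,\dots,\lambda_n,p_1,\dots,p_n)$, where $f$ is smooth with
compact support in $(\mathbb C\setminus\{0\})\times\mathbb C^{2n}$. We have
$$
L_me_N=p_{-m}e_N,\quad L_m\bar e_N=-\bar p_m\bar e_N,\quad L_mp_i=ip_{i-m},\quad
L_m\bar p_i=-i\bar p_{i+m}\quad(i\in\mathbb Z).
$$
The only terms of order $N$ are $L_mp_m=L_m\bar p_{-m}=mN$, and these cancel in $L_m\bar\lambda_m$. All other
power sums have bounded moments on the support of $f$. Dividing by $N$ therefore gives
$$
\E\Big(m\frac{\partial f}{\partial p_m}-g\bar p_mf\Big)=0 .
$$
This and its complex conjugate say that the joint law, multiplied by $\exp(g\sum_{m\le n}|p_m|^2/m)$, is
invariant under translations of $p_1,\dots,p_n$. The result follows.
\end{proof}

By the definition of the correlation functions,
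$$
\rho^{N+k}_{(k)}(u_1,\dots,u_k)=\frac{(N+k)!\,Z_N}{N!\,Z_{N+k}}\,W(u_1,\dots,u_k)
\Big\langle\prod_{l=1}^k|B_N(u_l)|^{4g}|Q_N(u_l)|^{2g}\Big\rangle .
$$
Lemma \ref{L3} gives $\E\prod_l|Q(u_l)|^{2g}=\prod_{l,l'}(1-u_l\bar u_{l'})^{-g}$. Put
$X(u)=(1-|u|^2)^\sigma|\xi(u)|^2$. By (\ref{Zr}), along the subsequence and locally uniformly,
\begin{equation}\label{rk}
\rho^{N+k}_{(k)}(u_1,\dots,u_k)\to\prod_l\rho(u_l)\prod_{l<l'}t(u_l,u_{l'})^{2g}\;
\E\prod_l\frac{X(u_l)^{2g}}{\Phi(2g)} .
\end{equation}

\subsection{Elimination of the large terms}

Lemma \ref{L1} contains the term $gN\langle\bar p_m\cO\rangle$, whose limit Lemma \ref{L3} does not determine.
We use Lemma \ref{L2} to cancel it exactly for $m=1,2$. For $q-q'\in\mathbb Z$, the notation
$\xi^q\bar\xi^{q'}$ means $\xi^{q-q'}|\xi|^{2q'}$.

\begin{proposition}\label{P3}
Let $u_1,\dots,u_n\in\D\setminus\{0\}$ be distinct. Let $q_l,q_l'$ have real part at least $2$, with
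$q_l-q'_l\in\mathbb Z$, and put $\Pi=\prod_l\xi(u_l)^{q_l}\overline{\xi(u_l)}{}^{q'_l}$.
If $\sum(q'_l-q_l)=0$, then
\begin{equation}\label{Mob}
\sum_l\big(\partial_{u_l}-\bar u_l^2\partial_{\bar u_l}-\sigma q'_l\bar u_l\big)\,\E\,\Pi=0 .
\end{equation}
If $\sum(q'_l-q_l)=1$, then at $\zeta=0$
\begin{equation}\label{BPZ}
\Big(g\partial_\zeta^2+\sum_l\Big[\Big(q'_l\bar u_l-\frac{q_l}{u_l}\Big)\partial_\zeta
+\frac1{u_l}\partial_{u_l}-\bar u_l^3\partial_{\bar u_l}-2\sigma q_l'\bar u_l^2\Big]\Big)\,
\E\,\xi(\zeta)\Pi=0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: two exact identities.} Put $w_j=1/\bar z_j$, and indicate by a superscript the variables on which
an operator acts. Let $T=\sum\partial_j$, $\Theta=\sum z_j\partial_j$ and $V=\sum z_j^{-1}\partial_j$. Then
$L_1=T^z+T^w$ and $L_2=V^z+V^w$. Let $\sharp$ denote the substitution
$\partial_{w_j}\mapsto\partial_{w_j}-a/w_j$, which preserves commutators. We have
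$$
L_1+A_1=T^z+(T^w)^\sharp,\qquad
\bar D_0=D_0^w-2a_0\Theta^w=\big(D_0^w+2(1-g)\Theta^w+{\rm const}\big)^\sharp .
$$
Both $L_1+A_1$ and $D_0-\bar D_0$ map $\mathcal P$ to elements of $\mathcal P$ with zero average. Their
commutators therefore do the same. Since $[T,D_0]=2D_1$, $[T,D_1]=D_2$ and $[T,\Theta]=T$, this applies to
\begin{align*}
D_1^z-(D_1^w+(1-g)T^w)^\sharp&=D_1^z-D_1^w+(2a-1+g)T^w-a(a-1+g)\bar p_1,\\
D_2^z-(D_2^w)^\sharp&=D_2^z-D_2^w+2aV^w-a\big((a+1-g)\bar p_2+g\bar p_1^2\big).
\end{align*}
Subtract $(a-1+g)(L_1+A_1)$ from the first and $a(L_2+A_2)$ from the second. For $\cO\in\mathcal P$ and
$\cO\in e_N\mathcal P$ respectively, this gives
\begin{align}
\big\langle(T^z-T^w)\cO\big\rangle&=a^{-1}\big\langle(D_1^z-D_1^w+(1-g)T^z)\cO\big\rangle,\label{E1}\\
\big\langle\big(V^z-V^w-(1-g)p_{-2}-gp_{-1}^2+gp_{-1}\bar p_1\big)\cO\big\rangle
&=a^{-1}\big\langle(D_2^z-D_2^w)\cO\big\rangle.\label{E2}
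\end{align}

\emph{Step 2: evaluation.} Let $\varepsilon=\sum(q_l'-q_l)\in\{0,1\}$ and
$\cO=\xi_N(0)^\varepsilon\prod_l\xi_N(u_l)^{q_l}\overline{\xi_N(u_l)}{}^{q_l'}$. Suppose first that the
exponents are integers. Note that $\overline{B_N(u)}=1/B_N(1/\bar u)$. Accordingly, assign the charge $q_x=q_l$
to the point $x=u_l$, the charge $-q_l'$ to $x=1/\bar u_l$, and the charge $\varepsilon$ to $x=0$. The total
charge is zero, so
$$
\partial_{z_j}\cO=\varphi(z_j)\cO,\qquad\partial_{w_j}\cO=-\varphi(w_j)\cO,\qquad
\varphi(z)=\sum_x\frac{q_x}{z-x}.
$$
Define
$$
R_1(x)=\sum_j\frac1{x-z_j},\quad R_2(x)=\sum_j\frac1{x-w_j},\quad
b=R_1-R_2=\frac{B_N'}{B_N},\quad S=R_1+R_2,
$$
and $I=(1-g)S'-g(R_1^2+R_2^2)$. By partial fractions, for $m=1,2$,
$$
\frac{(D_m^z-D_m^w)\cO}{\cO}=J_m+\sum_xq_xx^{2-m}I(x),\qquad
J_m=\sum_j\big(z_j^{2-m}\varphi(z_j)^2-w_j^{2-m}\varphi(w_j)^2\big).
$$
Here $J_m$ is a linear combination of the $b(x)$ and $b'(x)$, with coefficients independent of $N$. Put
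$\Lambda(x)=S(x)/x+I(x)/a$. Then (\ref{E1}) with $\varepsilon=0$ and (\ref{E2}) with $\varepsilon=1$ read
\begin{gather}
\Big\langle\cO\Big(\sum_{x\ne0}q_x\Big(x\Lambda(x)-\frac{1-g}aR_1(x)\Big)+\frac{J_1}a\Big)\Big\rangle=0,
\label{E3}\\
\Big\langle\cO\Big(g(p_{-1}^2-p_{-2}-p_{-1}\bar p_1)-\bar p_2
+\sum_{x\ne0}q_x\Big(\Lambda(x)+\frac{p_{-1}+\bar p_1}x\Big)+\frac{J_2+I(0)}a\Big)\Big\rangle=0.\label{E4}
\end{gather}
Fix $N$ and the integers $q_l-q_l'$, and remove the power of $N$ from $\cO$. Since $|B_N|\le1$ in $\D$, both
left sides are analytic and of polynomial growth in each $q_l'$ in a right half plane. They vanish at the
integers there. By Carlson's theorem, (\ref{E3}) and (\ref{E4}) hold for all the stated exponents.

\emph{Step 3: the limit.} Define $\varpi(x)=R_2(x)=-\sum_{m\ge1}\bar p_mx^{m-1}$ for $|x|<1$, and
$\varpi(x)=R_1(x)-N/x=\sum_{m\ge1}p_mx^{-m-1}$ for $|x|>1$. Write $\simeq$ between quantities whose difference,
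multiplied by $\cO$, has average tending to zero. By Lemma \ref{L3}, $\varpi(x)\simeq0$ and $\bar p_m\simeq0$,
and also $b(0)\bar p_1\simeq0$ when $\varepsilon=1$.

At the charged points $x\ne0$, the products $\cO b$, $\cO b^2$ and $\cO b'$ have bounded moments. At the
origin, $b(0)^2$ and $b'(0)$ enter $J_2+I(0)$ only through $-g(b^2+b')(0)=-g\xi_N''(0)/\xi_N(0)$, and the
denominator is cancelled by $\cO$. So the last terms of (\ref{E3}) and (\ref{E4}) are negligible.

For $0<|x|<1$ we have $S=b+2\varpi$, so $\Lambda\simeq b/x$ and $R_1/a\simeq0$. For $|x|>1$ put $s=2\varpi-b$.
Then $S=2N/x+s$ and
$$
R_1^2+R_2^2=\frac{2N^2}{x^2}+\frac{2Ns}x+\varpi^2+(\varpi-b)^2,\qquad
\frac{gN}a=1-\frac{2\sigma}N+O(N^{-2}).
$$
The terms of order $N$ in $\Lambda$ cancel, leaving
$$
\Lambda\simeq\frac{2\sigma}{x^2}-\frac sx\simeq\frac bx+\frac{2\sigma}{x^2},\qquad
\frac{1-g}aR_1\simeq\frac\sigma x .
$$
Next, $p_{-1}=\bar p_1-b(0)$ and $p_{-2}=\bar p_2-b'(0)$. So in (\ref{E4}),
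$$
p_{-1}^2-p_{-2}-p_{-1}\bar p_1\simeq\xi_N''(0)/\xi_N(0),\qquad p_{-1}+\bar p_1\simeq-b(0).
$$
Finally, $q_xb(x)\cO$ equals $\partial_{u_l}\cO$ for $x=u_l$, and $-\bar u_l^2\partial_{\bar u_l}\cO$ for
$x=1/\bar u_l$. The moment bounds allow derivatives to be taken outside $\E$. Thus (\ref{E3}) becomes
(\ref{Mob}), and (\ref{E4}) becomes (\ref{BPZ}).
\end{proof}

\subsection{A parabolic equation for two charges}

\begin{lemma}\label{L4}
For every M\"obius automorphism $\psi$ of $\D$, the functions $\xi$ and $(\psi')^{\sigma/2}\,\xi\circ\psi$ have
the same law modulo multiplication by a constant phase. In particular $\E X(u)^p=\Phi(p)$ for $u\in\D$ and
$p>-1$.
\end{lemma}

\begin{proof}
By continuity, (\ref{Mob}) and its conjugate hold on all of $\D^n$. They say that $\E\,\Pi$ is unchanged by the
substitution when $\psi$ belongs to the flow of a vector field $\alpha-\bar\alpha u^2$. These flows generate
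the group. The averages $\E\,\Pi$ are the Mellin--Fourier transforms of the law of $(\xi(u_l))_l$ on
$(\mathbb C\setminus\{0\})^n$ modulo a common phase, and so determine that measure. The case $n=1$, together
with $\xi(0)\ne0$, shows that it has full mass.
\end{proof}

Lemma \ref{L4} and (\ref{rk}) prove (\ref{one}). For the two-particle correlation define, for ${\rm Re}\,p>0$,
\begin{equation}\label{F}
F(x,t)=\E\Big(\frac{\xi(x\sqrt t)}{\xi(0)}\,X(0)^pX(\sqrt t)^p\Big).
\end{equation}
It is jointly continuous, and is analytic in $p$ and in $x$ for $|x|<1/\sqrt t$.

\begin{proposition}\label{P4}
Take $p=2g$ and put $Y(x,t)=t^{2g}\dfrac{1-x}{1-tx}F(x,t)$. For $0\le x<1$ and $0<t<1$ we have $\cG Y=vY$,
where
\begin{gather}
\cG=t(1-t)\partial_t+(1-tx)\Big(gx(1-x)\partial_x^2+\big(2g(1-x)-x\big)\partial_x\Big),\label{gen}\\
v(x,t)=\frac{(1-t)^2x}{(1-x)(1-tx)}.\label{pot}
\end{gather}
Moreover $|Y|\le C(1-x)^{-\sigma/2}$. As $t\to1$, $Y$ tends to a constant $C_*$, uniformly for $x$ in compact
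subsets of $[0,1)$.
\end{proposition}

\begin{proof}
First let ${\rm Re}\,p\ge3$, and use (\ref{BPZ}) with $n=2$, $q_1=p-1$, $q_1'=q_2=q_2'=p$. Let
$\psi(u)=(u-u_1)/(1-\bar u_1u)$. By Lemma \ref{L4},
$$
\E\,\xi(\zeta)\Pi=\frac{(1-|u_1|^2)^{\sigma(1-p)}}{(1-|u_2|^2)^{\sigma p}(1-\bar u_1\zeta)^\sigma}\,F(x,t),
\qquad x=\frac{\psi(\zeta)}{\psi(u_2)},\quad t=|\psi(u_2)|^2 .
$$
With $\zeta=0$ and $u_1<0<u_2$, every $(x,t)\in(0,1)^2$ is attained. Put $\alpha=1/u_1-\bar u_1$ and
$\mathcal V=\sum_l(u_l^{-1}\partial_{u_l}-\bar u_l^3\partial_{\bar u_l})$. At $\zeta=0$,
\begin{gather*}
\partial_\zeta\log x=-\alpha,\qquad\partial_\zeta^2\log x=-\alpha(u_1^{-1}+\bar u_1),\qquad
\mathcal V\log x=\alpha(u_1^{-1}+\bar u_1+u_2^{-1}),\\
\mathcal V\log t=\alpha(\bar u_2-u_2^{-1}),\qquad u_2^{-1}=\bar u_1-\frac{\alpha x}{1-x},\qquad
\bar u_2=\bar u_1-\frac{\alpha tx}{1-tx}.
\end{gather*}
Substitute these in (\ref{BPZ}) and multiply by $(1-x)(1-tx)/(\alpha^2x)$. With $\eta=1-t$, the result is
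\begin{multline}\label{PDE}
t\eta F_t+gx(1-x)(1-tx)F_{xx}\\
+\big((p(1-x)-x)(1-tx)-p\eta x\big)F_x+\frac{\sigma p\,t\eta x}{1-tx}F=0 .
\end{multline}
Once integrated in $t$, this equation is analytic in $p$. It therefore holds for all ${\rm Re}\,p>0$, and $F$
is $C^1$ in $t$.

Now set $p=2g$ and $M=t^{2g}(1-x)/(1-tx)$. One has
$$
\partial_x\log M=-\frac{\eta}{(1-x)(1-tx)},\qquad\frac{\cG M}M=\frac{2(1-g)t\eta x}{1-tx}+v .
$$
So (\ref{PDE}) is equivalent to $\cG(MF)=vMF$.

Apply H\"older's inequality to (\ref{F}), with exponent $3/2$ for the factor $|\xi(0)|^{4g-1}$ and exponent $6$
for the other two. By Lemma \ref{L4}, this gives $|F|\le C(1-x^2t)^{-\sigma/2}$, and hence the bound on $Y$.

By Lemma \ref{L4}, the group ${\rm PSL}(2,\mathbb R)$ acts unitarily and strongly continuously on the square
integrable, phase invariant functionals of $\xi$. The Howe--Moore theorem \cite{HM79} states that, on the
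orthogonal complement of the invariant vectors, the matrix coefficients of such a representation vanish at
infinity. So as $t\to1$, $X(\sqrt t)^{2g}$ converges weakly to an invariant functional $X_*$. The map
$\zeta\mapsto X(0)^{2g}\xi(\zeta)/\xi(0)$ is continuous into $L^2$. Hence
$$
F(x,t)\to\E\big(X_*X(0)^{2g}\xi(x)/\xi(0)\big)
$$
locally uniformly. The limit is analytic in $x$ and invariant under rotations of $x$, so it is constant.
\end{proof}

\section{The pair correlation as an avoidance probability}\label{S4}

Fix $t_0\in(0,1)$. The probability that an excursion from $t_0$ to $1$ avoids the curve up to time $s$ is the
ratio of boundary Poisson kernels \cite[\S4]{LSW03},
\begin{equation}\label{H}
H=\frac{f_s'(t_0)f_s'(1)(1-t_0)^2}{(f_s(1)-f_s(t_0))^2}
=\exp\Big(-2\int_0^s\Big(\frac1{f_{s'}(t_0)-U_{s'}}-\frac1{f_{s'}(1)-U_{s'}}\Big)^2ds'\Big).
\end{equation}
Thus $G_\beta(t_0)=\E H_\infty$, where the average is now over the curve. The integrand decreases as $t_0$
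increases, so $G_\beta$ is increasing.

Introduce
$$
\ell=f_s(t_0)-U_s^-,\quad x=\frac{U_s-U_s^-}\ell,\quad t=\frac{\ell}{f_s(1)-U_s^-},\quad
d\tau=\frac{2\,ds}{\ell^2x(1-x)(1-tx)} .
$$
From (\ref{SLE}),
$$
d\log\ell=\frac{2\,ds}{\ell^2x(1-x)},\qquad
dx=\frac{\sqrt\beta}\ell\,d{\sf B}_s+\Big(\frac\beta x-\frac2{1-x}\Big)\frac{ds}{\ell^2},\qquad
dt=t(1-t)\,d\tau .
$$
We have $d\tau\ge d\log\ell$ and $\ell\to\infty$, so $\tau$ runs over all of $[0,\infty)$. In this time,
$(x_\tau,t_\tau)$ is the diffusion with generator (\ref{gen}), started from $(0,t_0)$. Also
$d\log H=-v\,d\tau$, with $v$ as in (\ref{pot}). Therefore
\begin{equation}\label{FK}
G_\beta(t_0)=\E\exp\Big(-\int_0^\infty v(x_\tau,t_\tau)\,d\tau\Big).
\end{equation}

For $0<\lambda<\sigma$,
$$
\cG(1-x)^{-\lambda}=\lambda(1-x)^{-\lambda}\,\frac{1-tx}{1-x}\,\big(2g(1-x)-g(\sigma-\lambda)x\big)
\le C-c\,(1-x)^{-\lambda}
$$
for some $C,c>0$, since the middle factor lies between $1$ and $(1-x)^{-1}$. Hence
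\begin{equation}\label{Lyap}
\sup_\tau\E(1-x_\tau)^{-\lambda}<\infty .
\end{equation}

\begin{proof}[Proof of (\ref{two}) and (\ref{small})]
By Proposition \ref{P4} and It\^o's formula, $H_\tau Y(x_\tau,t_\tau)$ is a local martingale. It is bounded on
finite time intervals, so it is a martingale. By (\ref{Lyap}) with $\lambda=3\sigma/4$, it is bounded in
$L^{3/2}$, and the laws of $x_\tau$ are tight in $[0,1)$. As $t_\tau\to1$, it converges in $L^1$ to
$C_*H_\infty$. Thus
$$
Y(0,t)=C_*G_\beta(t).
$$
By (\ref{rk}) and Lemma \ref{L4}, along our subsequence
$$
\rho^{N+2}_{(2)}(u,v)\to C'\rho(u)\rho(v)G_\beta(t(u,v)),\qquad C'=C_*/\Phi(2g)^2 .
$$

It remains to show that $C'=1$. Weight the system of $N+1$ particles by $|B_{N+1}(0)|^{4g}$. This is the same
as fixing a further particle at the origin, so the density becomes
$\rho_{(2)}^{N+2}(0,u)/\rho_{(1)}^{N+2}(0)$. Now average Jensen's formula
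$$
\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{\xi_{N+1}(\sqrt t\,e^{i\theta})}{\xi_{N+1}(0)}\Big|^2d\theta
=\sum_{|z_j|^2<t}\log\frac t{|z_j|^2}.
$$
The left side, multiplied by $|\xi_{N+1}(0)|^{4g}$, is a continuous functional of polynomial growth. Pass to a
further subsequence along which $\xi_{N+1}$ also converges in law. Lemma \ref{L4} applies to that limit as
well. With $X$ referring to it, we obtain
$$
-\sigma\log(1-t)+\frac1{\Phi(2g)}\E\Big(X(0)^{2g}\log\frac{X(\sqrt t)}{X(0)}\Big)
=C'\sigma\int_0^t\log\frac ts\,\frac{G_\beta(s)}{(1-s)^2}\,ds .
$$
The expectation is bounded as $t\to1$, by Lemma \ref{L4} and the Cauchy--Schwarz inequality. Section \ref{S5},
which uses only the diffusion, shows that $G_\beta(s)\to1$ as $s\to1$. The right side is therefore asymptotic
to $-C'\sigma\log(1-t)$, and $C'=1$. The limit is the same for every subsequence, which proves (\ref{two}).

We have also shown that $G_\beta(t)=t^{2g}F(0,t)/\Phi(2g)^2$. Since $F(0,0)=\Phi(4g)$, (\ref{small}) follows
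from (\ref{Phi}).
\end{proof}

\section{Large distance decay and the transition at $\beta=8/3$}\label{S5}

It remains to deduce (\ref{large}) from (\ref{FK}). In the variables $r=x/(1-x)$ and $\eta=1-t$,
\begin{gather*}
\cG=(1+\eta r)\mathcal L-\eta(1-\eta)\partial_\eta,\qquad
\mathcal L=gr(1+r)\partial_r^2+\big(2g+(2g-1)r\big)\partial_r,\\
v=\frac{\eta^2r(1+r)}{1+\eta r}.
\end{gather*}
The diffusion starts from $r=0$, $\eta=\eta_0$, with $\eta_0$ small. Typical paths contribute an amount of
order $\eta_0^2$ to $1-G_\beta$. They compete with rare paths, on which $\eta r$ becomes of order one.

\subsection{A bound on the rare paths}

The function $h(r)={}_2F_1(-\gamma,\sigma+1;2;-r)$ satisfies $\mathcal Lh=\gamma h$. It has $h(0)=1$ and
$h'(0)>0$. The equation excludes a first zero of $h'$, so $h'>0$ throughout. As $r\to\infty$,
$$
h(r)=h_*r^\gamma\big(1+O(1/r)\big),\qquad h_*=\frac{\Gamma(3\sigma+2)}{\Gamma(\sigma+1)\Gamma(\gamma+2)},
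$$
and this expansion may be differentiated. Put
$$
y=\eta\,(h(r)/h_*)^{1/\gamma},\qquad q(r)=gr(1+r)\Big(\frac{h'}{\gamma h}\Big)^2 .
$$
Then $y$ is comparable with $\eta(1+r)$, while $y-\eta r=O(\eta)$ and $q-g=O(\eta/y)$. For any $C^2$ function
$f$, the equation for $h$ gives
\begin{equation}\label{Gf}
\cG f(y)=(1+\eta r)\,q\,\big(y^2f''-(\gamma-1)yf'\big)+\eta(1+r)\,yf' .
\end{equation}

Let $0<\lambda<\gamma$. In the region $\eta(1+r)\le\delta$, (\ref{Gf}) gives
$\cG y^\lambda\le\lambda y^\lambda(\delta-(\gamma-\lambda)q)$. Also
$\cG\eta^\lambda=-\lambda(1-\eta)\eta^\lambda$. Now $q$ is bounded below by a positive constant for $r\ge1$, and
$y=O(\eta)$ for $r\le1$. So for small enough $\delta$ there is $c>0$ with
$\cG(y^\lambda+\eta^\lambda)\le-c\,(y^\lambda+\eta^\lambda)$ in this region. If $\tau_*$ is the exit time from
it, optional stopping gives
\begin{equation}\label{rare}
\mathbb P(\tau_*<\infty)+\E\int_0^{\tau_*}y^\lambda\,d\tau=O(\eta_0^\lambda).
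\end{equation}
By (\ref{Lyap}), we also have $y_\tau\to0$ in probability as $\tau\to\infty$.

\subsection{The case $\beta<8/3$}

Here $\gamma>2$, and we choose $2<\lambda<\min(3,\gamma)$. The polynomial
$$
k(r)=\frac{r^2}{6g-4}-\frac{2(r+g)}{(2-3g)(3-2g)}
$$
satisfies $(\mathcal L-2)k=r(1+r)$. Hence, up to time $\tau_*$,
$$
(\cG-v)(1+\eta^2k)=O(y^3)=O(y^\lambda).
$$
Apply It\^o's formula to $H(1+\eta^2k)$ up to time $\tau\wedge\tau_*$, and let $\tau\to\infty$. By
(\ref{rare}),
$$
G_\beta(1-\eta_0)=1+k(0)\eta_0^2+O(\eta_0^\lambda).
$$
This is the first line of (\ref{large}).

\subsection{The case $8/3\le\beta<4$}

Here $1<\gamma\le2$. Consider the equation
\begin{equation}\label{ode}
g(1+y)\big(y^2f''-(\gamma-1)yf'\big)+y^2f'=\frac{y^2f}{1+y}.
\end{equation}
It is of hypergeometric type, with exponents $0$ and $\gamma$ at $y=0$. Its bounded solution on $(0,\infty)$
with $f(0)=1$ is
$$
f(y)=\frac{\Gamma(\sigma+1)\Gamma(\gamma+2)}{\Gamma(\sigma+3)\Gamma(\gamma)}\,\frac1{1+y}\;
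{}_2F_1\Big(2,-\sigma;\sigma+3;\frac1{1+y}\Big).
$$
We have $f=O((1+y)^{-1})$ and $f'=O((1+y)^{-2})$. By (\ref{ode}), it follows that
$y^2f''-(\gamma-1)yf'=O(y^2(1+y)^{-3})$. The estimates preceding (\ref{Gf}) give
$$
(1+\eta r)q-g(1+y)=O\Big(\frac{\eta(1+y)}y\Big),\quad\eta(1+r)-y=O(\eta),\quad
v-\frac{y^2}{1+y}=O\Big(\frac{\eta y}{1+y}\Big).
$$
Comparing (\ref{Gf}) with (\ref{ode}), we find that for all $r\ge0$
$$
(\cG-v)f(y)=O\big(\eta\min(y,1)\big).
$$

Apply It\^o's formula to $Hf(y)$ and let $\tau\to\infty$. We have $\eta\le\eta_0$ and
$\int_0^\infty\eta\,d\tau=-\log(1-\eta_0)$. So, by (\ref{rare}) with $\lambda=1$, the times before and after
$\tau_*$ each contribute an error $O(\eta_0^2)$. Thus
\begin{equation}\label{match}
G_\beta(1-\eta_0)=f\big(\eta_0h_*^{-1/\gamma}\big)+O(\eta_0^2).
\end{equation}

By (\ref{ode}), the expansion of $f$ at $y=0$ has no linear term. For $\gamma<2$, the connection formula for
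${}_2F_1$ gives
$$
f(y)=1+\frac{\Gamma(-\gamma)\Gamma(\sigma+1)\Gamma(\gamma+2)}{\Gamma(-\sigma)\Gamma(\gamma)}\,y^\gamma+O(y^2).
$$
With (\ref{match}), this is the third line of (\ref{large}). For $\gamma=2$ we have $g=2/3$ and $h_*=5/8$, and
(\ref{ode}) gives $f(y)=1+\frac34y^2\log y+O(y^2)$. This yields the second line, and completes the proofs of
Theorems \ref{T1} and \ref{T2}. \qed

\medskip
The argument depends on the image strength through Lemma \ref{L2}, and on the absence of a background charge.
It does not treat the planar plasma to which (\ref{sixth}) refers. At $\beta=2$ the limit inside the disk is
the same for every dielectric constant \cite{LLN26}. We expect this of (\ref{two}) for all $0<\beta<4$, but have
not proved it.

\begin{thebibliography}{99}

\bibitem{AMOS95} H. Awata, Y. Matsuo, S. Odake and J. Shiraishi, Collective field theory, Calogero--Sutherland
model and generalized matrix models, Phys. Lett. B 347 (1995).

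\bibitem{BB02} M. Bauer and D. Bernard, ${\rm SLE}_\kappa$ growth processes and conformal field theories, Phys.
Lett. B 543 (2002).

\bibitem{BPZ84} A.A. Belavin, A.M. Polyakov and A.B. Zamolodchikov, Infinite conformal symmetry in
two-dimensional quantum field theory, Nucl. Phys. B 241 (1984).

\bibitem{BL26} J. Boursier and T. Lebl\'e, Existence of a fluid phase for the two-dimensional one-component
plasma, arXiv:2611.17174.

\bibitem{Fo10} P.J. Forrester, \emph{Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem{Fo16} P.J. Forrester, Analogies between random matrix ensembles and the one-component plasma in
two-dimensions, Nucl. Phys. B 904 (2016); arXiv:1511.02946.

\bibitem{Gi65} J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, J. Math. Phys. 6
(1965).

\bibitem{HM79} R.E. Howe and C.C. Moore, Asymptotic properties of unitary representations, J. Funct. Anal. 32
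(1979).

\bibitem{Ja81} B. Jancovici, Exact results for the two-dimensional one-component plasma, Phys. Rev. Lett. 46
(1981).

\bibitem{KMST00} P. Kalinay, P. Marko\v s, L. \v Samaj and I. Trav\v enec, The sixth-moment sum rule for the
pair correlations of the two-dimensional one-component plasma: exact result, J. Stat. Phys. 98 (2000).

\bibitem{KK17} R. Killip and R. Kozhan, Matrix models and eigenvalue statistics for truncations of classical
ensembles of random unitary matrices, Comm. Math. Phys. 349 (2017).

\bibitem{Ko07} M.J. Kozdron, The scaling limit of Fomin's identity for two paths in the plane, C. R. Math. Rep.
Acad. Sci. Canada 29 (2007).

\bibitem{Kr09} M. Krishnapur, From random matrices to random analytic functions, Ann. Probab. 37 (2009).

\bibitem{LSW03} G. Lawler, O. Schramm and W. Werner, Conformal restriction: the chordal case, J. Amer. Math.
Soc. 16 (2003).

\bibitem{LLN26} Y. Li, M. Liu and J. Najnudel, Bulk limits of the truncated circular beta ensembles,
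arXiv:2610.27753.

\bibitem{Ma95} I.G. Macdonald, \emph{Symmetric functions and Hall polynomials}, 2nd ed., Oxford University
Press, 1995.

\bibitem{MS16} J. Miller and S. Sheffield, Imaginary geometry I: interacting SLEs, Probab. Theory Related
Fields 164 (2016).

\bibitem{PV05} Y. Peres and B. Vir\'ag, Zeros of the i.i.d. Gaussian power series: a conformally invariant
determinantal process, Acta Math. 194 (2005).

\bibitem{ST11} L. \v Samaj and E. Trizac, Counter-ions at charged walls: two-dimensional systems, Eur. Phys. J.
E 34 (2011).

\bibitem{TV03} V. Tarasov and A. Varchenko, Selberg-type integrals associated with $\mathfrak{sl}_3$, Lett.
Math. Phys. 65 (2003).

\bibitem{ZW06} A. Zabrodin and P. Wiegmann, Large-$N$ expansion for the 2D Dyson gas, J. Phys. A 39 (2006).

\bibitem{ZZ01} A. Zamolodchikov and Al. Zamolodchikov, Liouville field theory on a pseudosphere,
arXiv:hep-th/0101152.

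\end{thebibliography}

\end{document}
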